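# The exact worst-case order of the LP-Newton method for Fischer–Burmeister reformulations under an index error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable error bounds, the LP-Newton method converges quadratically near degenerate and nonisolated solutions of complementarity systems if these are reformulated with the minimum function. We determine what becomes of this rate for the Fischer–Burmeister function and its $q$-norm versions. The data are assumed to have locally Lipschitz continuous Jacobians, slack variables are kept nonnegative, and the Index Error Bound Condition of Fischer and Strasdat is required. In this setting, the worst-case R-order for the Fischer–Burmeister function is exactly $\sqrt2$. More generally, for each $q>4/3$, we prove local convergence with an explicit R-order $\sigma(q)\in(1,2)$. This order is attained by a sequence along which all linear programs have unique solutions. For $1<q\le 4/3$, some choices of subproblem solutions lead to cycles arbitrarily close to a solution. The convergence proof combines a framework with two residuals and a new approximation property that follows from the error bound.

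*2020 Mathematics Subject Classification.* 65K05, 49M15, 90C33.

*Key words and phrases.* Complementarity system, degenerate solution, nonisolated solution, error bound, LP-Newton method, Fischer–Burmeister function, exact convergence order.

## 1. Introduction

Consider a constrained equation

$$T(z)=0\quad\text{subject to}\quad z\in\Omega \tag{1.1}$$

with a polyhedral set $\Omega\subseteq\mathbb R^N$. Given $z\in\Omega$, the LP-Newton method of Facchinei, Fischer, and Herrich [5] obtains the next iterate $z^+$ from the linear program

$$\begin{array}{ll}\underset{z^+,\,\gamma}{\text{minimize}}&\gamma\\ \text{subject to}&\|T(z)+G(z)(z^+-z)\|\le\gamma\|T(z)\|^2,\\ &\|z^+-z\|\le\gamma\|T(z)\|,\quad z^+\in\Omega,\quad\gamma\ge0.\end{array} \tag{1.2}$$

Here, $\|\cdot\|$ is the maximum norm and $G(z)$ is a generalized Jacobian of $T$. We apply this method to the complementarity system

$$F(x)=0,\quad a(x)\ge0,\quad b(x)\ge0,\quad a(x)^\top b(x)=0, \tag{1.3}$$

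where $F:\mathbb R^n\to\mathbb R^m$ and $a,b:\mathbb R^n\to\mathbb R^p$ always have locally Lipschitz continuous Jacobians. A solution is *degenerate* if $a_i$ and $b_i$ both vanish there for some $i$. With $z=(x,u,v)$ and $\Omega:=\mathbb R^n\times\mathbb R^p_+\times\mathbb R^p_+$, system (1.3) takes the form (1.1) if we put

$$T(z):=\begin{pmatrix}H(z)\\ \Phi(u,v)\end{pmatrix},\quad H(z):=\begin{pmatrix}F(x)\\ a(x)-u\\ b(x)-v\end{pmatrix},\quad \Phi(u,v):=\big(\phi(u_i,v_i)\big)_{i=1}^p \tag{1.4}$$

for a complementarity function (C-function) $\phi$.

For $\phi=\min$, local Q-quadratic convergence of the LP-Newton method is known under error bounds for the active smooth pieces of $T$, even at degenerate and nonisolated solutions [5, 7]. An extension to Hölder error bounds, again for piecewise smooth equations, is given in [1]. These results do not cover the functions

$$\varphi_q(u,v):=u+v-(|u|^q+|v|^q)^{1/q},\qquad 1<q<\infty,$$

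which are not piecewise smooth. The Fischer–Burmeister (FB) function [6] is $\varphi_2$; see [4] for general $q$.

Superlinear convergence with the FB function has been established for Levenberg–Marquardt methods. The R-order $3/2$ is proved in [2] for Karush–Kuhn–Tucker systems with an isolated primal solution. For (1.3), Fischer and Strasdat [8] introduced the Index Error Bound Condition and proved the R-order $4/3$. Their framework admits *large steps*, which are much longer than the distance to the solution set. They also proposed to analyze the LP-Newton method with this framework.

The orders in [2, 8] are lower bounds. They do not tell whether large steps can persist along an entire iteration, or whether the shape of the C-function really affects the order. We therefore ask: *how does the exact worst-case order of the LP-Newton method depend on the C-function?* For the family $\varphi_q$, the answer is given by

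$$\sigma(q):=\begin{cases}2\sqrt{1-\dfrac1q},&\text{if } 1<q\le2,\\[3mm] \dfrac12-\dfrac1q+\sqrt{\Big(\dfrac12-\dfrac1q\Big)^2+2},&\text{if } q\ge2.\end{cases} \tag{1.5}$$

Note that $\sigma(4/3)=1$, $\sigma(2)=\sqrt2$, and $\sigma(q)\uparrow2$ for $q\to\infty$.

If $q>4/3$ and the Index Error Bound Condition holds at a solution, we show that every LP-Newton sequence started nearby converges with an R-order of at least $\sigma(q)$. For $q=2$, this supplies the analysis proposed in [8]. For each $q>4/3$, we then construct a system on which the order $\sigma(q)$ is attained with uniquely solvable subproblems. Hence, no rule for selecting a solution of (1.2) can improve it. For $q\le4/3$, the method with an unrestricted choice of subproblem solutions need not converge at all.

Section 2 contains a convergence framework from which (1.5) arises. The main assumption and some preliminaries follow in Section 3. A single step is analyzed in Section 4, and the convergence theorem is deduced in Section 5. The sharpness results are proved in Section 6.

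All vector norms are maximum norms, and matrix norms are the induced ones. Closed balls $\mathcal B(z,\delta)$ and distances $\operatorname{dist}[z,S]$ refer to this norm. We abbreviate

$$\sigma:=\sigma(q)\quad\text{and}\quad\eta:=1-1/q.$$

A bound $\|z^k-\hat z\|\le K\tau^{\sigma^k}$ with $\tau\in(0,1)$ implies an R-order of at least $\sigma$. If a lower bound of the same type also holds, the R-order is exactly $\sigma$. For positive quantities, $\sim$ means that their ratio tends to $1$, and $\asymp$ means that it stays between positive constants.

## 2. A convergence framework with two residuals

The framework in [8, Theorem 2.1] asks for a function $t$ with

$$\|z^+-z\|\le C_0\,t(z)\quad\text{and}\quad t(z^+)\le C_0\,t(z)^\sigma. \tag{2.1}$$

It is applied there with a power of $\|T\|$. No such power works for general LP-Newton steps with the FB function, see Remark 6.5. We will instead build $t$ from two residuals.

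In this section, $\Omega\subseteq\mathbb R^N$ is any nonempty closed set, and $\mathcal P$ assigns a nonempty set $\mathcal P(z)\subseteq\Omega$ to each $z\in\Omega$. Let $f,d:\Omega\to[0,\infty)$ satisfy $f\le d$, and define

$$\rho(z):=\max\{d(z),\,f(z)d(z)^{-1/q}\} \tag{2.2}$$

if $d(z)>0$, and $\rho(z):=0$ otherwise.

**Theorem 2.1.** *Let $q>4/3$, let $d$ be continuous, and let $z^*\in\Omega$ satisfy $d(z^*)=0$. Suppose that there are $C\ge1$ and $\delta>0$ with*

$$\text{(a)}\ \ \|z^+-z\|\le C\rho(z),\qquad \text{(b)}\ \ f(z^+)\le C\rho(z)d(z),\qquad \text{(c)}\ \ d(z^+)\le C\rho(z)^2$$

*for all $z\in\mathcal B(z^*,\delta)\cap\Omega$ and $z^+\in\mathcal P(z)$. Then, for some $\varepsilon>0$, every sequence with $z^0\in\mathcal B(z^*,\varepsilon)\cap\Omega$ and $z^{k+1}\in\mathcal P(z^k)$ converges to a zero of $d$ with an R-order of at least $\sigma(q)$.*

*Proof.* After reducing $\delta$, we have $d\le1$ on $\mathcal B(z^*,\delta)\cap\Omega$. On this set,

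$$d\le\rho\le d^{\eta}. \tag{2.3}$$

Put $w:=1/\sigma$ if $q\ge2$, and $w:=\sigma/2=\sqrt\eta$ if $q<2$. We claim that $V:=\rho\, d^{w}$ satisfies

$$V(z^+)=O\big(V(z)^\sigma\big) \tag{2.4}$$

with a constant that depends only on $C$ and $q$. Write $\rho,d$ for the values at $z$ and $f_+,d_+$ for those at $z^+$. We may assume $d_+>0$, so that

$$V(z^+)=\max\{d_+^{1+w},\ f_+d_+^{w-1/q}\}.$$

Let $q\ge2$. Then $V(z)^\sigma=\rho^\sigma d$, and (1.5) gives

$$\sigma^2=(1-2/q)\sigma+2,\quad\text{i.e.,}\quad 2w=\sigma-1+2/q. \tag{2.5}$$

Since $\eta(1+2/q)\ge1$, conditions (b), (c), and (2.3) yield

$$d_+^{1+w}=O(\rho^{\sigma}\rho^{1+2/q})=O(\rho^\sigma d),\qquad f_+d_+^{w-1/q}=f_+d_+^{(\sigma-1)/2}=O(\rho^\sigma d).$$

Let $q<2$. Then $V(z)^\sigma=\rho^\sigma d^{2\eta}$, $2\eta<1$, and $w>\eta$. Using also $f_+\le d_+$, we get

$$d_+^{1+w}=O(\rho^\sigma\rho^2)=O(\rho^\sigma d^{2\eta}),\qquad f_+d_+^{w-1/q}\le f_+^{2\eta}d_+^{w-\eta}=O(\rho^\sigma d^{2\eta}).$$

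This proves (2.4).

By (2.3), the function $t:=V^{\eta/(\eta+w)}$ satisfies $\rho\le t\le d^\eta$ on $\mathcal B(z^*,\delta)\cap\Omega$. Hence, (2.1) holds there with some $C_0\ge1$. The remaining argument follows [8], and we include it because $\mathcal P$ is set-valued.

Let $\tau_k:=C_0^{1/(\sigma-1)}t(z^k)$. As long as the iterates lie in $\mathcal B(z^*,\delta)$, we have $\tau_{k+1}\le\tau_k^\sigma$ and thus $\|z^{k+1}-z^k\|\le C_0\tau_0^{\sigma^k}$. Since $\sigma>1$, for $\tau_0\le1/2$ it holds that

$$\sum_{l\ge k}\tau_0^{\sigma^l}\le K\tau_0^{\sigma^k}\quad\text{with}\quad K:=\sum_{l\ge0}2^{1-\sigma^l}<\infty.$$

Choose $\varepsilon$ so small that $\tau_0\le1/2$ and $\varepsilon+C_0K\tau_0\le\delta$ for all $z^0\in\mathcal B(z^*,\varepsilon)\cap\Omega$. By induction, all iterates stay in $\mathcal B(z^*,\delta)$. They converge to some $\hat z\in\Omega$ with $\|z^k-\hat z\|\le C_0K\tau_0^{\sigma^k}$. Finally, $d(z^k)\le\tau_k\to0$ implies $d(\hat z)=0$. □

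## 3. The LP-Newton method

From now on, $T$ and $\Omega$ are those of (1.4) with $\phi=\varphi_q$ and $N=n+2p$. The solution set of (1.1) is denoted by $\mathcal Z$, and $z^*\in\mathcal Z$ is fixed. We specify

$$d(z):=\|T(z)\|\quad\text{and}\quad f(z):=\|\Phi(u,v)\|,$$

and define $\rho$ by (2.2).

**3.1. LP-Newton subproblems.** The matrix $G(z)$ consists of the block rows $H'(z)$ and $\big(0\ \ \operatorname{diag}(\alpha_i)\ \ \operatorname{diag}(\beta_i)\big)$, where $(\alpha_i,\beta_i)$ is any element of Clarke's subdifferential $\partial\varphi_q(u_i,v_i)$. None of the constants below depends on this choice.

The linear program (1.2) is feasible and bounded below, hence solvable. Let $\gamma(z)$ be its optimal value and $\mathcal P(z)$ the set of all optimal $z^+$. For $z\in\mathcal Z$, we have $\mathcal P(z)=\{z\}$.

**3.2. Index Error Bound Condition.** Let $\mathcal S:=\{n+1,\dots,n+2p\}$ index the slack components of $z$. We call $A\subseteq\mathcal S$ *admissible* if $z^*_A=0$ and if, for each $i$, the set $A$ contains the index of $u_i$, the index of $v_i$, or both. For admissible $A$, the set

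$$\mathcal Z_A:=\{z\in\Omega\mid H(z)=0,\ z_A=0\}$$

is a closed subset of $\mathcal Z$ that contains $z^*$. Up to notation and the choice of norms, the next condition is [8, Assumption 1].

**Assumption 1** (Index Error Bound Condition)**.** There are $\kappa\ge1$ and $\delta>0$ such that

$$\operatorname{dist}[z,\mathcal Z_A]\le\kappa\max\{\|H(z)\|,\|z_A\|\}$$

for all admissible $A$ and all $z\in\mathcal B(z^*,\delta)\cap\Omega$.

We take $\delta\le1$ and smaller than every positive slack component of $z^*$.

**3.3. Basic assertions.** Let $L$ be a Lipschitz constant of $H'$ on $\mathcal B(z^*,1)$. Then

$$\|H(y)-H(z)-H'(z)(y-z)\|\le L\|y-z\|^2\quad\text{for all } y,z\in\mathcal B(z^*,1). \tag{3.1}$$

Put $c_0:=1/(2-2^{1/q})>1$. The following properties are elementary; compare [8, Lemma 3.3] for $q=2$.

**Lemma 3.1.** *For scalars $u,v\ge0$ and $(\alpha,\beta)\in\partial\varphi_q(u,v)$, the following hold.*

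(a) *$\alpha,\beta\ge0$, $\varphi_q(u,v)=\alpha u+\beta v$, and $\varphi_q(\tilde u,\tilde v)\le\alpha\tilde u+\beta\tilde v$ for all $\tilde u,\tilde v\in\mathbb R$.*

(b) *$c_0^{-1}\min\{u,v\}\le\varphi_q(u,v)\le\min\{u,v\}$.*

(c) *If $u>0$ and $\theta:=v/u$, then*

$$\alpha=1-(1+\theta^q)^{-\eta}\le\theta^q,\qquad\beta=1-\theta^{q-1}(1+\theta^q)^{-\eta}.$$

*In particular, $\alpha\sim\eta\theta^q$ and $\beta\to1$ as $\theta\downarrow0$.*

*Proof.* The function $\varphi_q$ is concave and positively homogeneous. Hence, $(\alpha,\beta)$ defines a linear majorant that is exact at $(u,v)$. Evaluating it at $(1,0)$ and $(0,1)$ gives $\alpha,\beta\ge0$. This proves (a). For (b), use

$$\alpha u+\beta v\ge(\alpha+\beta)\min\{u,v\}\ge\varphi_q(1,1)\min\{u,v\}$$

and $(u^q+v^q)^{1/q}\ge\max\{u,v\}$. Differentiation and Bernoulli's inequality give (c). □

By Lemma 3.1(a), for $z\in\Omega$ and $\tilde z=(\tilde x,\tilde u,\tilde v)$, we have

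$$T(z)+G(z)(\tilde z-z)=\begin{pmatrix}H(z)+H'(z)(\tilde z-z)\\ (\alpha_i\tilde u_i+\beta_i\tilde v_i)_{i=1}^p\end{pmatrix}. \tag{3.2}$$

We also need an infinitesimal version of the error bound.

**Lemma 3.2.** *Suppose that Assumption 1 holds. Let $\bar z\in\mathcal Z$ with $\|\bar z-z^*\|<\delta$ and $A:=\{j\in\mathcal S\mid\bar z_j=0\}$. Then, for each $s\in\mathbb R^N$ with $s_A=0$, there is $\tilde s$ with*

$$\tilde s_A=0,\qquad H'(\bar z)\tilde s=0,\qquad\|\tilde s-s\|\le\kappa\|H'(\bar z)s\|.$$

*Proof.* The set $A$ is admissible by the choice of $\delta$. For small $\tau>0$, the point $\bar z+\tau s$ lies in $\mathcal B(z^*,\delta)\cap\Omega$ and vanishes on $A$. Assumption 1 provides a point $\bar z+\tau s^\tau\in\mathcal Z_A$ with

$$\|s^\tau-s\|\le\kappa\|H(\bar z+\tau s)\|/\tau.$$

The right-hand side tends to $\kappa\|H'(\bar z)s\|$ for $\tau\downarrow0$. Since $H(\bar z+\tau s^\tau)=0$ and $s^\tau_A=0$, any accumulation point $\tilde s$ of $s^\tau$ has the required properties. □

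## 4. Analysis of a single LP-Newton step

In [8, Lemma 4.1], a point $z$ is compared with a solution at which all slack components of size at most $r$ have become zero. The linearization of $H$ at $z$ has size $O(r^2)$ at that solution. This is too coarse for (1.2). The next lemma improves the bound to $O(r\,d(z))$. In exchange, the small components are only reduced by a factor of order $r$. The proof corrects the comparison point once for each scale that occurs among the slack components.

**Lemma 4.1.** *Under Assumption 1, there are $\delta_1,C_1>0$ with the following property. For all $z\in(\mathcal B(z^*,\delta_1)\cap\Omega)\setminus\mathcal Z$ and all $r$ with $c_0d(z)\le r\le\delta_1$, there is $y\in\Omega$ such that*

(a) $\|y-z\|\le C_1r$,

(b) $\|H(z)+H'(z)(y-z)\|\le C_1r\,d(z)$,

(c) *$y_j\le C_1r\,z_j$ for all $j\in\mathcal S$ with $z_j\le r$.*

*Proof.* Let $\delta_1<\delta/(\kappa+1)$. All constants in this proof depend only on $\kappa,L,p,q$. Write $d:=d(z)$ and

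$$R(y):=H(z)+H'(z)(y-z).$$

Let $r=r_0>r_1>\dots>r_\nu=c_0d$ be the distinct elements of

$$\{r,c_0d\}\cup\{z_j\mid j\in\mathcal S,\ c_0d\le z_j\le r\}.$$

Then $0\le\nu\le2p+1$. Put $A_l:=\{j\in\mathcal S\mid z_j\le r_l\}$. These sets decrease with $l$, and

$$z_j\ge r_{l-1}\quad\text{for all } j\in\mathcal S\setminus A_l,\quad l=1,\dots,\nu. \tag{4.1}$$

Each $A_l$ is admissible. Indeed, Lemma 3.1(b) gives $\min\{u_i,v_i\}\le c_0d\le r_l$ for all $i$. Moreover, $j\in A_l$ implies $z_j^*\le2\delta_1<\delta$ and thus $z^*_j=0$. By Assumption 1, there are points

$$\bar z^l\in\mathcal Z_{A_l}\quad\text{with}\quad\|\bar z^l-z\|\le\kappa r_l. \tag{4.2}$$

They satisfy $\|\bar z^l-z^*\|<\delta$, and (3.1) gives $\|R(\bar z^l)\|\le L\kappa^2r_l^2$. From the identity

$$R(y)-H'(\bar z^l)(y-\bar z^l)=R(\bar z^l)+\big(H'(z)-H'(\bar z^l)\big)(y-\bar z^l),$$

we therefore obtain

$$\|R(y)-H'(\bar z^l)(y-\bar z^l)\|=O(r\,r_l)\quad\text{whenever }\|y-z\|=O(r). \tag{4.3}$$

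Starting with $y^0:=\bar z^0$, we now construct $y^l\in\mathbb R^N$ for $l=0,\dots,\nu$ such that

$$\begin{gathered}\|y^l-z\|=O(r),\qquad y^l_{A_l}=0,\qquad\|R(y^l)\|=O(r\,r_l),\\ |y^l_j-y^0_j|=O(r\,z_j)\quad\text{for all }j\in\mathcal S.\end{gathered} \tag{4.4}$$

These relations hold for $l=0$. Suppose that $y^{l-1}$ has been found. There are two cases.

1) If $r_{l-1}\le\kappa r_l$, then $y^l:=y^{l-1}$ satisfies (4.4).

2) If $r_{l-1}>\kappa r_l$, then (4.1) and (4.2) show that $\bar z^l_j>0$ for all $j\in\mathcal S\setminus A_l$. Hence, $A_l$ indexes exactly the vanishing slack components of $\bar z^l$. The vector $s:=y^{l-1}-\bar z^l$ vanishes on $A_l$, and (4.3) yields $\|H'(\bar z^l)s\|=O(r\,r_{l-1})$. With $\tilde s$ from Lemma 3.2, put $y^l:=\bar z^l+\tilde s$. Then $y^l_{A_l}=0$ and
$$\|y^l-y^{l-1}\|=O(r\,r_{l-1}).$$
In particular, $\|y^l-z\|=O(r)$. Because of $H'(\bar z^l)\tilde s=0$, (4.3) gives $\|R(y^l)\|=O(r\,r_l)$. The components in $A_l$ have not changed, and all other slack components satisfy (4.1). Thus, the last relation in (4.4) is preserved as well.

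Since there are at most $2p+1$ steps, the constants remain uniform. In particular, $|y^\nu_j-y^0_j|\le Kr\,z_j$ holds for all $j\in\mathcal S$ with a uniform $K$. Reduce $\delta_1$ so that $\tau:=Kr\le1$, and define

$$y:=(1-\tau)y^\nu+\tau z.$$

For $j\in\mathcal S$, the inequality $y^0_j\ge0$ implies $y^\nu_j\ge-\tau z_j$, and so $y_j\ge0$. Hence, $y\in\Omega$, and (a) follows from (4.4). Property (b) follows from $R(y)=(1-\tau)R(y^\nu)+\tau H(z)$ and $r_\nu=c_0d$. Finally, for $j\in A_0$ we have $y_j^0=0$ and thus $y_j\le2\tau z_j$. This is (c). □

The quadratic convergence theory in [5] requires $\gamma(z)$ to be bounded. The following estimate takes the place of that requirement.

**Theorem 4.2.** *Let $q>1$. Under Assumption 1, there are $\delta_2,C_2>0$ such that*

$$\gamma(z)\le C_2\,\frac{\rho(z)}{d(z)}\quad\text{for all }z\in(\mathcal B(z^*,\delta_2)\cap\Omega)\setminus\mathcal Z.$$

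*Proof.* We omit the argument $z$ of $f,d,\rho$ and put $r:=c_0\rho$. By (2.3), we have $c_0d\le r\le\delta_1$ if $\delta_2\le\delta_1$ is small enough. Let $y=(\tilde x,\tilde u,\tilde v)$ be given by Lemma 4.1. In view of parts (a) and (b) of that lemma and of (3.2), it suffices to show that

$$0\le\alpha_i\tilde u_i+\beta_i\tilde v_i=O(r\,d)\quad\text{for all } i.$$

Indeed, $y$ is then feasible for (1.2) with some $\gamma=O(r/d)$.

Nonnegativity is clear. By symmetry, let $v_i\le u_i$. Then $v_i\le c_0f\le r$, and Lemmas 4.1(c) and 3.1(a) give

$$\beta_i\tilde v_i\le C_1r\,\beta_iv_i\le C_1r\,\varphi_q(u_i,v_i)\le C_1r\,d.$$

If $u_i\le r$, the same argument applies to $\alpha_i\tilde u_i$. If $u_i>r$, we argue as in [8, Theorem 4.2]. Lemma 4.1(a) yields $\tilde u_i\le(1+C_1)u_i$. With Lemma 3.1(c) and (2.2), it follows that

$$\alpha_i\tilde u_i\le(1+C_1)v_i^qu_i^{1-q}\le(1+C_1)\,r\,(f/\rho)^q\le(1+C_1)\,r\,d.\qquad\square$$

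**Theorem 4.3.** *Let $q>1$. Under Assumption 1, there are $\delta_3>0$ and $C_3\ge1$ such that*

$$\|z^+-z\|\le C_3\rho(z),\qquad f(z^+)\le C_3\rho(z)d(z),\qquad d(z^+)\le C_3\rho(z)^2$$

*for all $z\in\mathcal B(z^*,\delta_3)\cap\Omega$ and all $z^+\in\mathcal P(z)$.*

*Proof.* Only $z\notin\mathcal Z$ has to be considered. Theorem 4.2 and the constraints in (1.2) give

$$\|z^+-z\|\le C_2\rho(z),\qquad\|T(z)+G(z)(z^+-z)\|\le C_2\rho(z)d(z).$$

By Lemma 3.1, we have $0\le\varphi_q(u_i^+,v_i^+)\le\alpha_iu_i^++\beta_iv_i^+$. Thus, (3.2) yields $f(z^+)\le C_2\rho(z)d(z)$. For small $\delta_3$, the point $z^+$ lies in $\mathcal B(z^*,1)$, and (3.1) implies

$$\|H(z^+)\|\le C_2\rho(z)d(z)+LC_2^2\rho(z)^2.$$

Since $d\le\rho$, the last assertion follows. □

## 5. Local convergence of the LP-Newton method

Theorem 4.3 shows that the second-order error of a large step enters $H$ but not $\Phi$. By (2.2), only $\Phi$ can cause the next step to be large. The framework of Section 2 turns this interplay into a rate.

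**Theorem 5.1.** *Suppose that Assumption 1 holds and that $q>4/3$. Then there is $\varepsilon>0$ such that every LP-Newton sequence with $z^0\in\mathcal B(z^*,\varepsilon)\cap\Omega$ converges to some $\hat z\in\mathcal Z$ with an R-order of at least $\sigma(q)$. In particular, the R-order is at least $\sqrt2$ for the FB function.*

*Proof.* The function $d=\|T\|$ is continuous, its zero set in $\Omega$ is $\mathcal Z$, and $f\le d$. Theorem 4.3 provides conditions (a)–(c) of Theorem 2.1. □

## 6. Sharpness of the convergence result

We show that neither the order nor the range of $q$ in Theorem 5.1 can be improved. In all examples, Assumption 1 is verified by the next lemma.

**Lemma 6.1.** *Let $n>p$ and $h(x):=x_n+x_l^2$ for some $l<n$. Suppose that $F_1=h$, $a(x)=(x_1,\dots,x_p)$, and $\|F(x)\|+\|b(x)\|=O(|h(x)|)$ near $0$. Then Assumption 1 holds at $z^*=0$.*

*Proof.* Let $A$ be admissible and let $z\in\Omega$ be close to $0$. Obtain $\bar u$ from $u$ by setting the components indexed by $A$ to zero, and put $\bar v:=0$. Define $\bar x_i:=\bar u_i$ for $i\le p$, $\bar x_i:=x_i$ for $p<i<n$, and $\bar x_n:=-\bar x_l^2$. Then $h(\bar x)=0$, so $\bar z\in\mathcal Z_A$. The relations

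$$\|a(x)-u\|\le\|H(z)\|,\qquad \|v\|\le\|H(z)\|+O(|h(x)|),\qquad x_n-\bar x_n=h(x)+\bar x_l^2-x_l^2$$

give $\|z-\bar z\|=O(\|H(z)\|+\|z_A\|)$. □

**6.1. Attainment of the order.** We first prescribe the iterates and then interpolate the problem data. This device is familiar from worst-case examples in smooth optimization, see [3].

**Theorem 6.2.** *For each $q>4/3$, there are a system* (1.3) *with $n=m=2$ and $p=1$, satisfying Assumption 1 at $z^*=0$, a sequence $\{z^k\}\subset\Omega$, and $c>0$ with the following properties. For all large $k$, the mapping $T$ is differentiable at $z^k$, and*

$$\mathcal P(z^k)=\{z^{k+1}\},\qquad c\exp(-\sigma^{k+1})\le\|z^k\|\le2c\exp(-\sigma^k).$$

*Hence, every neighborhood of $z^*$ contains starting points whose LP-Newton sequence is uniquely determined and has the R-order exactly $\sigma(q)$.*

*Proof.* Only large indices $k$ are considered.

*Step 1: The iterates.* If $q\ge2$, we call every index *long*. If $q<2$, even indices are *long* and odd ones are *short*. With $c>0$ to be fixed below, define

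$$s_k:=\begin{cases}c\exp(-\sigma^k),&k\text{ long},\\ 3s_{k-1}^2,&k\text{ short},\end{cases}$$

$$r_k:=3s_ks_{k-1}^2,\qquad d_k:=s_{k-1}^2+r_{k-1},\qquad\xi_k:=\sum_{l\ge k}s_l,\qquad u_k:=\xi_k-r_{k-1}.$$

Since $\sigma<2$, we have $s_{k-1}^2=o(s_k)$ along long indices. Thus, $3s_{k-1}^2\le s_k$ for all large $k$. This implies $r_k\le s_k^2$ and

$$\max\{s_{k-1}^2,\,2r_{k-1}\}\le d_k\le2s_{k-1}^2\le\tfrac23\min\{s_{k-1},s_k\},\qquad\tfrac32s_k\le\frac{r_k}{d_k}\le3s_k. \tag{6.1}$$

In particular, $u_k>0$. We claim that $\theta_k:=r_{k-1}/u_k$ satisfies

$$\theta_k\to0,\qquad\theta_k^q\,u_{k+1}=o(r_k),\qquad\theta_k^q\sim\Lambda s_{k-1}^2\ \text{ along long indices}, \tag{6.2}$$

where $\Lambda=\Lambda(c)\to\infty$ for $c\to\infty$.

If $q\ge2$, then $u_k\sim\xi_k\sim s_k$, and (2.5) gives

$$\theta_k\sim3c^2\exp\big(-(\sigma+2-\sigma^2)\sigma^{k-2}\big)=3c^2\exp(-2\sigma^{k-1}/q).$$

So the last relation in (6.2) holds with $\Lambda=3^qc^{2q-2}$.

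If $q<2$, then $\sigma^2=4\eta\in(1,2)$. For long $k$, this yields $s_{k+1}=o(s_{k+2})$ and $s_{k+2}=o(s_k)$. Hence,

$$u_k\sim\xi_k\sim s_k\quad\text{and}\quad u_{k+1}\sim\xi_{k+1}\sim s_{k+2}.$$

Moreover, $r_{k-1}=s_{k-1}^2=9s_{k-2}^4$, so that $\theta_k\sim9c^3\exp(-4\sigma^{k-2}/q)$. The last relation in (6.2) now holds with $\Lambda=9^{q-1}c^{3q-4}$, where $3q-4>0$.

In both cases, the first two relations in (6.2) follow for long $k$, because $u_{k+1}=o(s_k)$. It remains to treat a short index $k+1$. Then $\eta<1/2$ and

$$u_{k+1}\asymp u_{k+2}\asymp s_k^{4\eta},\qquad r_k\asymp s_k^{1+1/\eta},\qquad r_{k+1}=9s_k^4.$$

Thus, $\theta_{k+1}\asymp s_k^{1+1/\eta-4\eta}\to0$ and $\theta_{k+1}^qu_{k+2}/r_{k+1}\asymp s_k^{\omega}$, where

$$\omega=\frac{1+1/\eta-4\eta}{1-\eta}+4\eta-4=\frac{(1-2\eta)(1-\eta+2\eta^2)}{\eta(1-\eta)}>0.$$

This proves (6.2).

Fix $c$ with $\eta2^{-q}\Lambda>16$. By (6.1), (6.2), and Lemma 3.1(c), there is $k_0$ with the following property. For $k\ge k_0$ and any $v_k\in[\frac12r_{k-1},\frac32r_{k-1}]$, the gradient $(\alpha_k,\beta_k)$ of $\varphi_q$ at $(u_k,v_k)$ satisfies

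$$\tfrac23\le\beta_k\le1,\qquad0<\alpha_ku_{k+1}\le\tfrac12r_k,\qquad\alpha_k>8d_k\ \text{ if $k$ is long}. \tag{6.3}$$

Put $v_{k_0}:=r_{k_0-1}$ and $v_{k+1}:=(r_k-\alpha_ku_{k+1})/\beta_k$. By induction, $v_k\in[\frac12r_{k-1},\frac32r_{k-1}]$ and (6.3) hold for all $k\ge k_0$. In particular, $0<v_k\le\frac34d_k$. Finally, let

$$x^k:=(\xi_k,\ d_k-\xi_k^2)\quad\text{and}\quad z^k:=(x^k,u_k,v_k).$$

Then $\|z^k\|=\xi_k$ for large $k$, which gives the asserted bounds on $\|z^k\|$.

*Step 2: The system.* Let $h(x):=x_2+x_1^2$. Its linearization at $x^k$ is $\ell_k(x)=h(x)-(x_1-\xi_k)^2$. We have $\ell_k(x^k)=d_k$ and $\ell_k(x^{k+1})=r_k$. Put $\mu_k:=(r_k+v_{k+1})/s_k$ for long $k$ and $\mu_k:=0$ for short $k$. By (6.1), $\mu_k\le\frac{15}2d_k$. Thus, (6.3) yields

$$\alpha_k>\beta_k\mu_k\quad\text{for all }k\ge k_0. \tag{6.4}$$

Define the affine functions

$$\begin{aligned}g_k(x)&:=r_k-\frac{r_k}{s_k}(x_1-\xi_{k+1})-d_k\big(\ell_k(x)-r_k\big),\\ b_k(x)&:=r_k+v_{k+1}-\mu_k(x_1-\xi_{k+1}).\end{aligned}$$

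Their gradients are $O(d_k)$, and their values at $x^k$ are $O(d_k^2)$. Indeed, $g_k(x^k)=-d_k(d_k-r_k)$. For long $k$, we have $b_k(x^k)=0$. For short $k$, we have $0\le b_k(x^k)\le\frac52r_k$ and $r_k=9s_{k-1}^4\le9d_k^2$.

Let $\chi\in C^\infty(\mathbb R^2)$ be supported in $\mathcal B(0,\frac12)$ and equal to $1$ near $0$. Set

$$g(x):=\sum_{k\ge k_0}\chi\Big(\frac{x-x^k}{d_k}\Big)g_k(x),\qquad b(x):=\sum_{k\ge k_0}\chi\Big(\frac{x-x^k}{d_k}\Big)b_k(x).$$

The balls $\mathcal B(x^k,d_k/2)$ are pairwise disjoint, since $(d_k+d_{k+1})/2<s_k=\xi_k-\xi_{k+1}$. The $k$th summands are $O(d_k^2)$, their gradients are $O(d_k)$, and their Hessians are $O(1)$. Hence, the partial sums have uniformly bounded Hessians and converge uniformly together with their gradients. So $g$ and $b$ have Lipschitz continuous gradients.

If $k_0$ is large, then $h\ge d_k/4$ on $\mathcal B(x^k,d_k/2)$, and therefore $|g|+|b|=O(h^2)$. By Lemma 6.1, the system with $F:=(h,g)$, $a(x):=x_1$, and this function $b$ satisfies Assumption 1 at $0$.

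*Step 3: The subproblems.* Since $u_k>0$, the mapping $T$ is differentiable at $z^k$. Moreover,

$$T(z^k)=\big(d_k,\ g_k(x^k),\ r_{k-1},\ b_k(x^k)-v_k,\ \varphi_q(u_k,v_k)\big)$$

has the norm $d_k$ for large $k$. The linearization of $T$ at $z^k$ is

$$z\mapsto\big(\ell_k(x),\ g_k(x),\ x_1-u,\ b_k(x)-v,\ \alpha_ku+\beta_kv\big). \tag{6.5}$$

By construction, all five components equal $r_k$ at $z^{k+1}$. By (6.1), the four components of $z^{k+1}-z^k$ are bounded in modulus by

$$s_k,\qquad(\tfrac23+2\xi_k)s_k,\qquad s_k+s_k^2,\qquad\tfrac12s_k.$$

For large $k$, these numbers are at most $\frac32s_k\le r_k/d_k$. Thus, $(z^{k+1},\gamma_k)$ with $\gamma_k:=r_k/d_k^2$ is feasible for (1.2).

Let $(z^{k+1}+e,\gamma)$ be feasible with $\gamma\le\gamma_k$ and $e=(e_1,\dots,e_4)$. No component of (6.5) exceeds $r_k$ at $z^{k+1}+e$. With $e_0:=2\xi_ke_1+e_2$, this means

$$e_0\le0,\qquad\frac{r_k}{s_k}e_1+d_ke_0\ge0,\qquad e_3\ge e_1,\qquad e_4\ge-\mu_ke_1,\qquad\alpha_ke_3+\beta_ke_4\le0.$$

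The first two inequalities give $e_1\ge0$. The last three give $(\alpha_k-\beta_k\mu_k)e_1\le0$. By (6.4), $e_1=0$. The same inequalities now force $e_0=e_3=e_4=0$. Hence, $e=0$ and $\mathcal P(z^k)=\{z^{k+1}\}$. □

For the FB function, additional smoothness of the data does not improve Theorem 5.1 either.

**Proposition 6.3.** *Let $q=2$. The cubic system with $n=5$, $m=1$, $p=3$, and*

$$F(x)=h(x):=x_5+x_4^2,\qquad a_i(x):=x_i,\qquad b_i(x):=-4x_ih(x)$$

*satisfies Assumption 1 at $0$. For a suitable choice of subproblem solutions, it has an LP-Newton sequence that converges to $0$ with the R-order exactly $\sqrt2$.*

*Proof.* Lemma 6.1 gives the first claim. Let $s_k:=6\exp(-2^{k/2})$, so that $s_{k-2}^2=6s_k$. We define $z^k$ recursively, beginning at a large index. Suppose that numbers $r_{k-1}$ and $\beta_{k-1}$ with

$$s_{k-1}s_{k-2}^2\le r_{k-1}\le3s_{k-1}s_{k-2}^2,\qquad\tfrac12\le\beta_{k-1}\le1 \tag{6.6}$$

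are given. At the first index, any such numbers may be used. Determine $z^k$ by

$$x_4^k:=\sum_{l\ge k}s_l,\qquad h(x^k)=d_k:=s_{k-1}^2+r_{k-1},$$

and, with congruences modulo $3$,

$$(x_i^k,u_i^k,v_i^k):=\begin{cases}(s_k,\ s_k,\ r_{k-1}/2),&i\equiv k,\\ (r_{k-1},\ r_{k-1},\ 0),&i\equiv k+1,\\ (r_{k-1},\ 0,\ r_{k-1}/\beta_{k-1}),&i\equiv k-1.\end{cases}$$

All asymptotic relations below are uniform under (6.6). We have $r_{k-1}=o(d_k)$ and $d_k\sim s_{k-1}^2=o(s_k)$. Hence, $\|T(z^k)\|=d_k$ and $\|z^k\|\sim s_k$.

Let $(\alpha_k,\beta_k)$ be the gradient of $\varphi_2$ at $(s_k,r_{k-1}/2)$. The ratio $r_{k-1}/(2s_k)$ lies in $[3s_{k-1},9s_{k-1}]$. By Lemma 3.1(c), $\beta_k\to1$ and $\alpha_k\ge4d_k$ for large $k$. Put

$$r_k:=\frac{4s_kd_k}{1+1/\beta_k+4s_k+4d_k}\sim2s_ks_{k-1}^2.$$

Then (6.6) holds for the next index.

Let $(z,\gamma)$ be feasible for the subproblem at $z^k$. Write $R:=\gamma d_k^2$, let $\ell$ be the value of the linearized $h$ at $z$, and let $i\equiv k$. Then

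$$\ell\le R,\quad x_i-u_i\le R,\quad-4s_k\ell-4d_k(x_i-s_k)-v_i\le R,\quad\alpha_ku_i+\beta_kv_i\le R. \tag{6.7}$$

The last inequality implies $4d_ku_i+v_i\le R/\beta_k$. Together with the other three, this gives

$$4s_kd_k\le(1+1/\beta_k+4s_k+4d_k)R,\quad\text{i.e.,}\quad R\ge r_k.$$

At $z^{k+1}$, all four left-hand sides in (6.7) equal $r_k$. The linearized rows for $a_i$, $b_i$, and $\varphi_2$ take the values $0$, $-r_k/2+o(r_k)$, $r_k/2$ if $i\equiv k+1$. They take the values $0$, $o(r_k)$, $r_k$ if $i\equiv k-1$. Finally, $\|z^{k+1}-z^k\|\sim s_k$, whereas $r_k/d_k\sim2s_k$. So $z^{k+1}$ is feasible with $\gamma=r_k/d_k^2$ and hence optimal. □

**6.2. Cycles for $q\le4/3$.** Let $M:=2000$ and $h(x):=x_3+x_1^2$. Consider the system with $n=3$, $m=p=2$, and

$$F(x):=\big(h(x),\ Mh(x)^2\big),\qquad a(x):=(x_1,x_2),\qquad b(x):=0. \tag{6.8}$$

By Lemma 6.1, it satisfies Assumption 1 at $z^*=0$.

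**Theorem 6.4.** *Let $1<q\le4/3$. For system* (6.8)*, every neighborhood of $0$ contains four distinct points $z^0,\dots,z^3\in\Omega\setminus\mathcal Z$ such that $z^{k+1}\in\mathcal P(z^k)$ for $k=0,\dots,3$, where $z^4:=z^0$.*

*Proof.* For small $\tau>0$, put $d_1:=\tau^2$ and $d_0:=Md_1^2/(1+2Md_1)$. Let $\alpha(v)$ denote the first partial derivative of $\varphi_q$ at $(2\tau,v)$. Lemma 3.1(c) gives

$$\alpha(d_0)/d_0\sim\eta\,2^{-q}M^{q-1}\tau^{3q-4}\quad\text{for }\tau\downarrow0.$$

The right-hand side tends to infinity if $q<4/3$. It equals $(M/1024)^{1/3}>1$ if $q=4/3$. Since $\alpha(0)=0$, there is $\bar v\in(0,d_0]$ with $\alpha(\bar v)=d_0$. Define four points by

$$\begin{array}{c|ccc}&(x_1,x_2)=u&h(x)&v\\ \hline z^0&(2\tau,\tau)&d_0&(\bar v,0)\\ z^1&(\tau,2\tau)&d_1&(0,0)\\ z^2&(\tau,2\tau)&d_0&(0,\bar v)\\ z^3&(2\tau,\tau)&d_1&(0,0)\end{array}$$

At each of them, $\|T\|=h(x)>0$.

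Let $(z,\gamma)$ be feasible for the subproblem at $z^0$. By (3.2), $d_0u_1\le\gamma d_0^2$. The step constraint gives $2\tau-u_1\le\gamma d_0$. Hence, $\gamma\ge\tau/d_0$. At $z^1$, the only nonzero components of the linearization are $-Md_0^2$, in the row of $Mh^2$, and $d_0\tau$, in the first row of $\Phi$. Moreover, $\|z^1-z^0\|=\tau$. For small $\tau$, the pair $(z^1,\tau/d_0)$ is therefore feasible and optimal.

Next, let $(z,\gamma)$ be feasible for the subproblem at $z^1$, and let $\ell$ be the value of the linearized $h$ at $z$. The first two rows give

$$\ell\le\gamma d_1^2\quad\text{and}\quad M(d_1^2-2d_1\ell)\le\gamma d_1^2.$$

Hence, $\gamma\ge M/(1+2Md_1)=d_0/d_1^2$. At $z^2$, the nonzero components of the linearization are $d_0,-d_0,-\bar v,\bar v$, and $\|z^2-z^1\|\le d_1\le d_0/d_1$. So $(z^2,d_0/d_1^2)$ is optimal.

The steps from $z^2$ to $z^3$ and from $z^3$ to $z^0$ are verified by the same computations with the two complementarity pairs interchanged. □

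**Remark 6.5.** Let $q=2$, and replace $d_0$ by $9\tau^2$ in the preceding proof. Then $\alpha(d_0)/d_0\to9/8$, and the proof of $z^1\in\mathcal P(z^0)$ remains valid. This step satisfies $\|T(z^1)\|=\|T(z^0)\|/9$ for all small $\tau$. Thus, no positive power of $\|T\|$ satisfies (2.1) with an exponent greater than one for all LP-Newton steps near $z^*$.

## 7. Final remarks

Under the Index Error Bound Condition, the choice of $q$ determines the worst-case order of the LP-Newton method, although all residuals $\varphi_q$ are equivalent to the minimum function on $\mathbb R^2_+$. The large steps admitted in [8] can indeed persist. For the FB function, the sequence in Theorem 6.2 satisfies

$$\|z^{k+1}-z^k\|\asymp\|T(z^k)\|^{1/\sqrt2}.$$

For $4/3<q<2$, its residual even increases in every second iteration, while the iterates converge R-superlinearly.

Section 4 uses only symmetry, Lemma 3.1(a), the lower bound in Lemma 3.1(b) with some $c_0\ge1$, and the estimate $\alpha=O((v/u)^q)$ for $v\le u$. With $q=2$, these properties are shared by the functions $u+v-\sqrt{(u-v)^2+\lambda uv}$, $\lambda\in(0,4)$, of Kanzow and Kleinmichel [9]. Under Assumption 1, they therefore also yield an R-order of at least $\sqrt2$.

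The examples in Section 6 concern worst cases and say nothing about typical starting points. Moreover, the cycles in Theorem 6.4 rely on particular solutions of the linear programs. Whether a selection rule can restore superlinear convergence for $q\le4/3$ is not decided here.
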